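# A short convergence proof for a primal–dual interior point method in nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the global convergence theorem of Yamashita, Yabe and Harada for their primal–dual line search method. As in that theorem, the primal iterates stay in a compact set on which the partial derivatives of the matrix constraint are linearly independent, the Hessian approximations are bounded and positive semidefinite, the scaling is commutative, and the penalty parameter dominates the equality multipliers. One change of basis splits the linearized complementarity condition into scalar equations. These show that the predicted decrease of the merit function controls the squared length of the search direction, and convergence follows from a single line search estimate. The proof needs only continuous first derivatives and no bound on the scaling matrices.

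**Keywords** Nonlinear semidefinite programming · Primal–dual interior point method · Commutative class · Line search · Global convergence

**Mathematics Subject Classification** 90C22 · 90C26 · 90C51

## 1 Introduction

We study the nonlinear semidefinite programming (SDP) problem

$$
\text{minimize } f(x),\quad x\in\mathbf R^n,\qquad \text{subject to } g(x)=0,\quad X(x)\succeq 0. \tag{1}
$$

Here $f:\mathbf R^n\to\mathbf R$, $g:\mathbf R^n\to\mathbf R^m$ and $X:\mathbf R^n\to\mathbf S^p$ are continuously differentiable, and $\mathbf S^p$ is the space of real symmetric $p\times p$ matrices.

Yamashita, Yabe and Harada [14] introduced a primal–dual interior point method for (1). Its outer iteration, SDPIP, drives a barrier parameter to zero. Its inner iteration, SDPLS, takes damped Newton steps with that parameter fixed. Their main result [14, Theorem 6] says that, under assumptions recalled in Sect. 5, an infinite sequence of inner iterates has accumulation points and all of them are barrier KKT points.

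Their proof eliminates the dual direction with symmetrized Kronecker products and shows that the resulting Schur complement is uniformly positive definite. It then bounds the Newton directions through the reduced system and analyzes the line search along subsequences.

Several later papers treat related algorithms; see also the survey [13]. Kato, Yabe and Yamashita [6] and Yamakawa and Yamashita [12] use shifted optimality conditions and differentiable merit functions. Okuno and Fukushima [8] adapt the analysis of [14] to semi-infinite problems with an affine matrix constraint and two particular scalings. Arahata, Okuno and Takeda [2] obtain iteration bounds for a method that uses scaled gradients and negative curvature, on problems without equality constraints. We know of no earlier simplification of the proof for SDPLS itself.

Our proof rests on one inequality: the predicted decrease of the merit function is at least a constant times $\|\Delta x\|^2+\|\Delta Z\|_F^2$. Because the dual direction is included, the line search forces both directions to zero, and the Newton equations then force the residual to zero. We need no Kronecker products, no Schur complement, no bound on the inverse of the Newton matrix, no preliminary bound on the directions, and no subsequence analysis of the line search.

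The algorithms and the merit function are those of [14]. So are the descent calculation and the level set argument, which we carry out afresh in simpler coordinates. The descent property of the $\ell_1$ penalty goes back to Han [5]. Diagonalizing commuting matrices simultaneously is a standard device in linear SDP [1,7,11], and the step length estimate is of a classical type [3,10]. Our contribution is the way these tools are combined, through equation (9) and Lemma 3 below.

Sect. 2 fixes notation. Sect. 3 treats the outer iteration for completeness and is not used afterwards. Sect. 4 describes the inner iteration and proves two identities. Sect. 5 proves the main theorem, and Sect. 6 concludes.

## 2 Optimality conditions

Write $\langle X,Z\rangle=\operatorname{tr}(XZ)$ and $X\circ Z=(XZ+ZX)/2$. Unless indicated otherwise, $\|\cdot\|$ is the Euclidean norm of a vector, the Frobenius norm of a matrix, or the corresponding Euclidean norm on a product space. Let $A_0(x)$ be the Jacobian matrix of $g$, and set

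$$
A_i(x)=\frac{\partial X}{\partial x_i}(x)\quad(i=1,\dots,n),\qquad \mathcal A^*(x)Z=\bigl(\langle A_i(x),Z\rangle\bigr)_{i=1}^n .
$$

For $w=(x,y,Z)\in\mathbf R^n\times\mathbf R^m\times\mathbf S^p$ and $\mu\ge0$, define the residual

$$
r(w,\mu)=\begin{pmatrix}\nabla f(x)-A_0(x)^Ty-\mathcal A^*(x)Z\\ g(x)\\ X(x)Z-\mu I\end{pmatrix}. \tag{2}
$$

The point $w$ is *interior* if $u=(x,Z)$ belongs to the open set

$$
\mathcal P=\{(x,Z): X(x)\succ0,\ Z\succ0\}.
$$

It is a *KKT point* if $r(w,0)=0$, $X(x)\succeq0$ and $Z\succeq0$. For $\mu>0$, it is a *barrier KKT (BKKT) point* if it is interior and $r(w,\mu)=0$.

## 3 Outer iteration for a KKT point

Given $M_c>0$ and $\mu_k\downarrow0$, Algorithm SDPIP computes interior points with

$$
\|r(w_{k+1},\mu_k)\|\le M_c\mu_k . \tag{3}
$$

The Mangasarian–Fromovitz constraint qualification (MFCQ) holds at $x$ if $A_0(x)$ has full row rank and some $v$ satisfies $A_0(x)v=0$ and $X(x)+\sum_{i=1}^n v_iA_i(x)\succ0$. The next result is [14, Theorem 1]. We prove it by the usual normalization argument; compare [9, Proposition 2].

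**Theorem 1** *Let $\{w_k\}$ be an infinite sequence of interior points satisfying (3). If $\{x_k\}$ is bounded and MFCQ holds at each of its accumulation points, then $\{w_k\}$ is bounded and all its accumulation points are KKT points.*

*Proof* By (3), $r(w_k,0)\to0$, so only boundedness needs proof. Suppose that $t_k=\|(y_k,Z_k)\|\to\infty$ along a subsequence. We may assume that $(x_k,y_k/t_k,Z_k/t_k)$ converges along it to $(x_*,y_*,Z_*)$, with $Z_*\succeq0$ and $\|(y_*,Z_*)\|=1$. Dividing the residual by $t_k$ gives

$$
A_0(x_*)^Ty_*+\mathcal A^*(x_*)Z_*=0,\qquad X(x_*)Z_*=0 .
$$

For the vector $v$ supplied by MFCQ,

$$
\Bigl\langle X(x_*)+\sum_{i=1}^n v_iA_i(x_*),\,Z_*\Bigr\rangle=-y_*^TA_0(x_*)v=0 .
$$

The first matrix is positive definite, so $Z_*=0$. The rank condition then gives $y_*=0$, a contradiction. □

## 4 Inner iteration for a barrier KKT point

From now on $\mu>0$ is fixed. In Sects. 4.1 and 4.2 we work at one interior point and omit the argument $x$.

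### 4.1 Newton equations

For a direction $(\Delta x,\Delta y,\Delta Z)$, put $\Delta u=(\Delta x,\Delta Z)$ and $\Delta X=\sum_{i=1}^n\Delta x_iA_i$. Given a nonsingular scaling matrix $T$, let

$$
\widetilde X=TXT^T,\quad \Delta\widetilde X=T\Delta XT^T,\quad \widetilde Z=T^{-T}ZT^{-1},\quad \Delta\widetilde Z=T^{-T}\Delta ZT^{-1}.
$$

With $G$ the Hessian of the Lagrangian or an approximation to it, the Newton equations of [14] read

$$
\nabla f+G\Delta x-A_0^T(y+\Delta y)-\mathcal A^*(Z+\Delta Z)=0, \tag{4}
$$

$$
g+A_0\Delta x=0, \tag{5}
$$

$$
\widetilde Z\circ\Delta\widetilde X+\widetilde X\circ\Delta\widetilde Z=\mu I-\widetilde X\circ\widetilde Z. \tag{6}
$$

The first lemma reduces (6) to scalar equations.

**Lemma 1** *Suppose that $\widetilde X$ and $\widetilde Z$ commute. There are a nonsingular matrix $S$, a matrix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)\succ0$, and numbers $c_{ij}$ between $\lambda_i$ and $\lambda_j$, such that*

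$$
X^{-1}=S^TS,\qquad Z=S^T\Lambda S,\qquad XZ=S^{-1}\Lambda S, \tag{7}
$$

*and such that, in the variables*

$$
U=S\Delta XS^T,\qquad V=S^{-T}\Delta ZS^{-1}, \tag{8}
$$

*equation (6) is equivalent to*

$$
V_{ij}+c_{ij}U_{ij}=(\mu I-\Lambda)_{ij}\qquad(1\le i,j\le p). \tag{9}
$$

*Proof* Replacing $T$ by $QT$, with $Q$ orthogonal, conjugates both sides of (6) by $Q$. We may therefore assume that $\widetilde X=\operatorname{diag}(a_i)$ and $\widetilde Z=\operatorname{diag}(b_i)$, with $a_i,b_i>0$. Then $S=\widetilde X^{-1/2}T$ and $\lambda_i=a_ib_i$ satisfy (7). Entry $(i,j)$ of (6) is

$$
\frac{(b_i+b_j)\sqrt{a_ia_j}}{2}\,U_{ij}+\frac{a_i+a_j}{2\sqrt{a_ia_j}}\,V_{ij}=(\mu I-\Lambda)_{ij}.
$$

Divide by the coefficient of $V_{ij}$. This leaves the right side unchanged, since the coefficient is $1$ when $i=j$ and the right side is $0$ otherwise. We obtain (9) with

$$
c_{ij}=\frac{a_j\lambda_i+a_i\lambda_j}{a_i+a_j}. \qquad\square
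$$

In particular, the $\lambda_i$ are the eigenvalues of $XZ$, and $c_{ii}=\lambda_i$.

### 4.2 Primal–dual merit function

For parameters $\rho,\nu>0$, the merit function of [14] is $F(u)=\Phi(u)+\rho\|g(x)\|_1$, where

$$
\Phi(u)=f(x)-\mu\log\det X+\nu\bigl(\langle X,Z\rangle-\mu\log(\det X\det Z)\bigr).
$$

The function $\Phi$ is continuously differentiable on $\mathcal P$. The first order model of the change in $F$ along $h=(h_x,h_Z)$ is

$$
\Delta F_l(u;h)=\Phi'(u)h+\rho\bigl(\|g+A_0h_x\|_1-\|g\|_1\bigr).
$$

For a solution of (4)–(6), we call $D=-\Delta F_l(u;\Delta u)$ the *predicted decrease*. By (5), $g+\alpha A_0\Delta x=(1-\alpha)g$, and hence

$$
\Delta F_l(u;\alpha\Delta u)=-\alpha D\qquad(0\le\alpha\le1). \tag{10}
$$

The following identity takes the place of Lemmas 2 and 3 of [14].

**Lemma 2** *If $\widetilde X$ and $\widetilde Z$ commute, every solution of (4)–(6) satisfies*

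$$
D=\Delta x^TG\Delta x+\bigl(\rho\|g\|_1+g^T(y+\Delta y)\bigr)+\sum_{i,j}c_{ij}U_{ij}^2+\nu\sum_i\frac{(\lambda_i-\mu)^2}{\lambda_i}. \tag{11}
$$

*Proof* By (5), $D=\rho\|g\|_1-\Phi'(u)\Delta u$, and differentiation gives

$$
\Phi'(u)\Delta u=\bigl[\nabla f^T\Delta x-\mu\langle X^{-1},\Delta X\rangle\bigr]+\nu\bigl[\langle Z-\mu X^{-1},\Delta X\rangle+\langle X-\mu Z^{-1},\Delta Z\rangle\bigr].
$$

Multiplying (4) by $\Delta x^T$ and using (5), we find that the first bracket equals

$$
-\Delta x^TG\Delta x-g^T(y+\Delta y)+\langle Z+\Delta Z-\mu X^{-1},\Delta X\rangle .
$$

By (7)–(9), the last term is $\langle\Lambda+V-\mu I,U\rangle=-\sum_{i,j}c_{ij}U_{ij}^2$. By the same equations, the second bracket equals

$$
\langle\Lambda-\mu I,U\rangle+\langle I-\mu\Lambda^{-1},V\rangle=\sum_i\Bigl(1-\frac{\mu}{\lambda_i}\Bigr)(\lambda_iU_{ii}+V_{ii})=-\sum_i\frac{(\lambda_i-\mu)^2}{\lambda_i}. \qquad\square
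$$

### 4.3 Algorithm SDPLS

Fix $\gamma,\beta,\varepsilon_0\in(0,1)$. Let $t_Z=-1/\lambda_{\min}(Z^{-1}\Delta Z)$ if this eigenvalue is negative, and $t_Z=\infty$ otherwise. If $X(\cdot)$ is affine, define $t_X$ in the same way from $X^{-1}\Delta X$; if not, let $t_X=\infty$. The first trial step is $\bar\alpha=\min\{1,\gamma t_X,\gamma t_Z\}$. A finite $t_Z$ makes $Z+t_Z\Delta Z$ singular, and a finite $t_X$ makes $X(x+t_X\Delta x)$ singular. Thus

$$
\bar\alpha<1\quad\Longrightarrow\quad u+(\bar\alpha/\gamma)\Delta u\notin\mathcal P. \tag{12}
$$

The subscript $k$ now counts inner iterations.

**Algorithm SDPLS** [14]

Step 0. Choose an interior point $w_0$ and a tolerance $\varepsilon'>0$. Put $k=0$.

Step 1. Stop if $\|r(w_k,\mu)\|\le\varepsilon'$.

Step 2. Choose $G_k$ and $T_k$, and solve (4)–(6) at $w_k$.

Step 3. Let $\alpha_k$ be the first number $\alpha$ among $\bar\alpha_k,\beta\bar\alpha_k,\beta^2\bar\alpha_k,\dots$ for which

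$$
u_k+\alpha\Delta u_k\in\mathcal P\quad\text{and}\quad F(u_k+\alpha\Delta u_k)\le F(u_k)-\varepsilon_0\alpha D_k. \tag{13}
$$

Step 4. Put $u_{k+1}=u_k+\alpha_k\Delta u_k$ and $y_{k+1}=y_k+\Delta y_k$. Increase $k$ by one and return to Step 1.

In [14], positive definiteness is tested only for $X$. This is the same as (13), because every trial step is smaller than $t_Z$.

**Remark 1** The convergence theorem concerns a sequence that has already been generated, but the lemmas also show when a step exists. Suppose that $\widetilde X$ and $\widetilde Z$ commute, $G\succeq0$, the matrices $A_1,\dots,A_n$ are linearly independent, and $A_0$ has full row rank. A solution of the homogeneous version of (4), (5), (9) satisfies $\Delta x^TG\Delta x+\sum c_{ij}U_{ij}^2=0$. Hence $U$, $V$, $\Delta x$ and $\Delta y$ vanish in turn, so the square system (4)–(6) is uniquely solvable. If also $\rho\ge\|y+\Delta y\|_\infty$, then (11) and (9) give $D>0$ or $\Delta u=0$. Step 3 terminates in both cases, since $F(u+\alpha\Delta u)=F(u)-\alpha D+o(\alpha)$.

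## 5 Global convergence to a barrier KKT point

Let $\{w_k\}$ be an infinite sequence generated by Algorithm SDPLS. The test in Step 1 plays no part in the proofs and may be omitted.

**Assumptions**

- (A1) $f$, $g$ and $X$ are continuously differentiable.
- (A2) All $x_k$ lie in a compact set $\Omega$.
- (A3) $A_1(x),\dots,A_n(x)$ are linearly independent at every $x\in\Omega$.
- (A4) $\{G_k\}$ is bounded and each $G_k$ is positive semidefinite.
- (A5) $\widetilde X_k$ and $\widetilde Z_k$ commute for every $k$.
- (A6) $\rho\ge\|y_k+\Delta y_k\|_\infty$ for every $k$.

**Remark 2** Theorem 6 of [14] assumes in addition continuous second derivatives, full rank of $A_0$, boundedness of $\{T_k\}$ and $\{T_k^{-1}\}$, and strict inequality in (A6). Its rank conditions are worded for all $x_k$ in $\Omega$, which we read as applying to every point of $\Omega$. One may take $\Omega$ to be the closure of $\{x_k\}$. Remark 3 shows that the theorem would be false if the rank conditions were imposed only at the iterates.

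We first compare the direction with the predicted decrease and with the residual. Put $\hat w_k=(x_k,y_{k+1},Z_k)$.

**Lemma 3** *Under (A1)–(A6), there are a compact set $K\subset\mathcal P$ and constants $\sigma,C>0$ such that, for all $k$,*

(i) $u_k\in K$;

(ii) $D_k\ge\sigma\|\Delta u_k\|^2$;

(iii) $\|r(\hat w_k,\mu)\|\le C\|\Delta u_k\|$.

*Proof* We apply Lemmas 1 and 2 at $w_k$ and drop the index. All bounds, including those written $O(\cdot)$, are uniform in $k$.

(i) By (A4) and (A6), the four terms in (11) are nonnegative. Hence (13) gives

$$
F(u_0)\ge F(u)=\bigl(f+\rho\|g\|_1\bigr)+\bigl(-\mu\log\det X\bigr)+\sum_i\nu(\lambda_i-\mu\log\lambda_i).
$$

Each of these $p+2$ summands is bounded below, the first two by (A2). So each is also bounded above. Thus $\det X$ stays away from zero, and since $X$ is bounded, so is $X^{-1}$. The function $t-\mu\log t$ tends to infinity at both ends of $(0,\infty)$, so all $\lambda_i$, and with them all $c_{ij}$, lie in a fixed compact subinterval of $(0,\infty)$.

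By (7), $\|S\|^2=\operatorname{tr}X^{-1}$ and $\|S^{-1}\|^2=\operatorname{tr}X$. Therefore $S$, $S^{-1}$, $Z$ and $Z^{-1}$ are bounded, and we can take $K$ to be the closure of $\{u_k\}$.

(ii) By (11), $U$ and $\Lambda-\mu I$ are $O(\sqrt D)$. By (9), so is $V$, and by (8), so are $\Delta X$ and $\Delta Z$. Finally $\Delta x=O(\|\Delta X\|)$, because by (A3) the continuous function $\|\sum_i v_iA_i(x)\|$ has a positive minimum over $x\in\Omega$, $\|v\|=1$.

(iii) By (4), (5) and (7), the three components of $r(\hat w,\mu)$ are

$$
\mathcal A^*\Delta Z-G\Delta x,\qquad -A_0\Delta x,\qquad S^{-1}(\Lambda-\mu I)S .
$$

The first two are $O(\|\Delta u\|)$. So is the third, because $\mu-\lambda_i=V_{ii}+\lambda_iU_{ii}$ by (9). □

The main theorem now follows by estimating the length of an accepted step.

**Theorem 2** *Let $\{w_k\}$ be an infinite sequence generated by Algorithm SDPLS for which (A1)–(A6) hold. Then $\{w_k\}$ is bounded and $r(w_k,\mu)\to0$. The sequence has an accumulation point, and every accumulation point is a BKKT point.*

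*Proof* Fix $\varepsilon>0$ and put $\eta=(1-\varepsilon_0)\sigma\varepsilon$. The derivatives of $\Phi$ and $g$ are uniformly continuous on a compact neighborhood of $K$ in $\mathcal P$. Their first order Taylor remainders are therefore $o(\|h\|)$ uniformly on $K$. By the triangle inequality for $\|\cdot\|_1$, there is $\delta>0$ such that

$$
u+h\in\mathcal P\quad\text{and}\quad F(u+h)\le F(u)+\Delta F_l(u;h)+\eta\|h\|\qquad(u\in K,\ \|h\|\le\delta). \tag{14}
$$

Consider an index $k$ with $\|\Delta u_k\|\ge\varepsilon$. Lemma 3(ii) gives $\eta\|\Delta u_k\|\le(1-\varepsilon_0)D_k$. By (10) and (14), every $\alpha\in(0,1]$ with $\alpha\|\Delta u_k\|\le\delta$ then passes the test (13). There are three possibilities for the accepted step.

- If $\alpha_k=1$, then $\alpha_k\|\Delta u_k\|\ge\varepsilon$.
- If $\alpha_k=\bar\alpha_k<1$, then $\alpha_k\|\Delta u_k\|>\gamma\delta$ by (12) and (14).
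- If $\alpha_k<\bar\alpha_k$, then $\alpha_k/\beta\le1$ was rejected, so $\alpha_k\|\Delta u_k\|>\beta\delta$.

In each case, (13) and Lemma 3(ii) yield

$$
F(u_k)-F(u_{k+1})\ge\varepsilon_0\sigma\alpha_k\|\Delta u_k\|^2\ge\varepsilon_0\sigma\varepsilon\min\{\varepsilon,\gamma\delta,\beta\delta\}. \tag{15}
$$

The sequence $\{F(u_k)\}$ is nonincreasing and bounded below by $\min_KF$. So only finitely many $k$ satisfy $\|\Delta u_k\|\ge\varepsilon$. As $\varepsilon$ was arbitrary, $\Delta u_k\to0$.

Lemma 3(iii) now gives $r(\hat w_k,\mu)\to0$, and $\|w_{k+1}-\hat w_k\|\le\|\Delta u_k\|\to0$. Both $\{w_k\}$ and $\{\hat w_k\}$ are bounded, by Lemma 3(i) and (A6). Since $r(\cdot,\mu)$ is uniformly continuous on bounded sets, $r(w_k,\mu)\to0$. Accumulation points exist by boundedness. They have zero residual, and they are interior because $K\subset\mathcal P$. □

This proves Theorem 6 of [14]. It also shows that, with Step 1 in force, the algorithm cannot run forever while (A1)–(A6) hold. Under the smoothness assumed in [14], inequality (15) gives an iteration count as well.

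**Corollary 1** *In the setting of Theorem 2, with Step 1 omitted, let $f$, $g$ and $X$ be twice continuously differentiable. There is a constant $M$ such that, for every $\varepsilon\in(0,1]$, at most $M\varepsilon^{-2}$ indices $k$ satisfy $\|r(w_k,\mu)\|>\varepsilon$.*

*Proof* The Taylor remainders are now $O(\|h\|^2)$ uniformly on $K$. So (14) holds with $\delta=\kappa\varepsilon$, for some $\kappa>0$ independent of $\varepsilon\in(0,1]$. By (15), only $O(\varepsilon^{-2})$ indices satisfy $\|\Delta u_k\|\ge\varepsilon$. Moreover, $r(\cdot,\mu)$ is Lipschitz on bounded sets, so Lemma 3(iii) gives $\|r(w_{k+1},\mu)\|\le C'\|\Delta u_k\|$ for some $C'\ge1$. Apply the count with $\varepsilon/C'$ in place of $\varepsilon$. □

The constant $M$ depends on $\mu$ and on the constants of the run, so this is not a polynomial complexity bound.

**Remark 3** The following example justifies the reading of (A3) in Remark 2. It uses the familiar stalling of Newton iterations near a singular Jacobian [4]. Take $n=m=p=1$, $f=0$ and $g(x)=X(x)=1+x^2$. Then $\|r(w,\mu)\|\ge1$ everywhere, so there is no BKKT point. Choose

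$$
G_k=0,\quad T_k=\mu=\nu=1,\quad \rho=5,\quad \beta=\varepsilon_0=\varepsilon'=\tfrac12,\quad x_0=\pi/4,\quad Z_0=1/X(x_0).
$$

At $x\ne0$, equations (4)–(6) give

$$
\Delta x=-\frac{X}{2x},\qquad \Delta Z=\frac1X,\qquad y+\Delta y=-Z-\frac1X,\qquad D=5X-1+\frac{(XZ-1)^2}{XZ}\ge4 .
$$

Thus $\bar\alpha_k=1$, and the line search ends with a rational $\alpha_k$. From $(2-\alpha_k)x_k^2-2x_{k+1}x_k-\alpha_k=0$ we see inductively that every $x_k$ is transcendental, hence nonzero. So the sequence is infinite and both rank conditions hold at every iterate.

We have $F\ge4X+2\ge6$ and $F(u_0)\le11$, and step $k$ lowers $F$ by at least $2\alpha_k$. It follows that $\{x_k\}$ is bounded, $\sum_k\alpha_k\le5/2$, $Z_k\le7/2$ and $|y_k+\Delta y_k|\le9/2<\rho$. All the other assumptions of [14] therefore hold, while the conclusion fails.

## 6 Concluding remarks

The convergence of SDPLS under (A1)–(A6) follows from the scalar equations (9), the identity (11) and the step estimate (15). The size of the scaling matrix does not enter the estimates, because the weights $c_{ij}$ are averages of eigenvalues of $XZ$ and the norms of $S$ and $S^{-1}$ are determined by $X$. Within the inner iteration, full rank of $A_0$ serves only to make the Newton system uniquely solvable. As in [14], boundedness of the primal iterates and adequacy of the penalty parameter remain assumptions on the run.
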